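# Nearly Exponential Hardness of Approximating a Polynomial Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polynomial programming asks for the maximum of a multilinear polynomial, given as a list of monomials, over a polytope in $[0,1]^n$. The error of an approximation is measured as a fraction $\mu$ of the range of the objective. Bellare and Rogaway showed that, unless P = NP, no polynomial time algorithm achieves $\mu=1-n^{-\delta}$, for some $\delta>0$. For the same problem and under the same assumption, we rule out $\mu=1-2^{-n^{1-\epsilon}}$ for every $\epsilon>0$.

For an efficiently computable degree bound $d$ between $n^{\epsilon}$ and $n^{1-\epsilon}$, we rule out $\mu=1-n^{-\delta d}$, where $\delta>0$ depends only on $\epsilon$. A randomized polynomial time algorithm achieves $\mu=1-n^{-O(d)}$. Thus the exponent is optimal up to $\epsilon$ in the first result and up to a constant factor in the second. The proofs use no probabilistically checkable proofs.

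**Key words:** hardness of approximation, polynomial programming, interpolation, linear programming relaxations.

## 1 Introduction

When a nonlinear program is too hard to solve, one may hope at least to find a feasible point that is noticeably better than the worst one. Bellare and Rogaway [2] showed that this modest goal can already be intractable. For a polynomial objective and linear constraints, it is NP-hard to cover even an inverse polynomial fraction of the distance from the minimum to the maximum.

How small must the fraction be before the task becomes easy? General algorithms guarantee only an exponentially small one, which leaves a wide interval. We show that the answer lies at the exponential end. We treat the unrestricted problem first and then the dependence on the degree.

### 1.1 The Complexity of Polynomial Programming

An instance of POLYNOMIAL PROGRAMMING consists of a multilinear polynomial $f(x_1,\dots,x_n)$, written out as a sum of monomials, and a feasible region $S=\{x\in[0,1]^n: Ax\le b\}$. Write $f^*$ and $f_*$ for the largest and smallest values of $f$ on $S$. A $\mu$-approximation returns a number $\tilde f$ with $|\tilde f-f^*|\le\mu(n)(f^*-f_*)$. Evaluating $f$ anywhere in $S$ achieves $\mu=1$, so a hardness result is stronger the closer $\mu$ is to 1.

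Theorem 1.1 of [2] excludes $\mu(n)=1-n^{-\delta}$ for some constant $\delta>0$, unless P = NP. Our main result replaces the polynomial by a nearly exponential function.

**Theorem 1.1** *Let $\epsilon\in(0,1)$ and $\mu(n)=1-2^{-n^{1-\epsilon}}$. If* POLYNOMIAL PROGRAMMING *admits a polynomial time $\mu$-approximation, then* P = NP.

As in [2], all numbers in the hard instances are integers written in unary. The coefficients of the objective are all $\pm1$.

### 1.2 The Dependence on the Degree

The instances behind Theorem 1.1 have large degree. The next result says that, over a wide range of degrees, each unit of degree costs a polynomial factor.

**Theorem 1.2** *For every $\epsilon\in(0,1/2)$ there is a $\delta>0$ with the following property. Let $d(n)$ be an integer function, computable in time polynomial in $n$, with $n^\epsilon\le d(n)\le n^{1-\epsilon}$ for all large $n$. Let $\mu(n)=1-n^{-\delta d(n)}$. If* POLYNOMIAL PROGRAMMING *restricted to degree at most $d(n)$ admits a polynomial time $\mu$-approximation, then* P = NP.

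If the variables may be negative, the bound extends to linear degree and one monomial suffices. Let SIGNED POLYNOMIAL PROGRAMMING be the variant with $[-1,1]^n$ in place of $[0,1]^n$.

**Theorem 1.3** *For some constant $\delta>0$, a polynomial time $(1-n^{-\delta n})$-approximation for* SIGNED POLYNOMIAL PROGRAMMING *implies* P = NP. *This holds even when the objective is a single monomial.*

Standard tools give a matching positive result.

**Theorem 1.4** *For both problems there is a randomized polynomial time algorithm which, on an instance of degree at most $d$ with $1\le d\le n$, returns a feasible point whose value is a $(1-(36n)^{-2d})$-approximation with probability at least $3/4$.*

Theorems 1.1–1.3 also apply to such randomized algorithms, with the conclusion NP ⊆ BPP. So if NP ⊄ BPP, the best attainable value of $1-\mu$ is $n^{-\Theta(d)}$ for the degrees in Theorem 1.2, and $n^{-\Theta(n)}$ for the signed problem. Since $1-\mu=2^{-O(n\log n)}$ is always attainable, the exponent $1-\epsilon$ in Theorem 1.1 cannot be raised above 1 against randomized algorithms.

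### 1.3 Background, Techniques and Related Work

Bellare and Rogaway reduce from independent set. With the later bounds of Håstad [11] and Zuckerman [19], their reduction gives every $\delta<1/2$. Multiplying $k$ copies of an objective raises the gap to the $k$-th power. It does the same to the number of monomials, however, so in polynomial time it yields only polynomial gaps. We know of no earlier superpolynomial NP-hardness bound for the problem.

For quadratic objectives, [2] and Feige and Lovász [8] obtained hardness from two prover proof systems. Bhattiprolu [3] recently proved hardness within $2^{\log^{1-\epsilon}n}$ for the related subspace distortion problem, assuming NP has no randomized quasi-polynomial algorithms.

The closest work in high degree concerns products of forms on the sphere. Yuan and Parrilo [18] study their relaxations and complexity, and Ebrahimnejad, Nagda and Oveis Gharan [7] use them to prove exponential hardness for positive semidefinite permanents. There the objective is given in factored form, and expanding it may produce exponentially many monomials. On the algorithmic side, He, Li and Zhang [12] give relative approximations for fixed degree over convex sets.

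Our proofs have two ingredients. The first turns a long product of linear forms, which may change sign, into a short alternating sum of monomials in nonnegative variables. It rests on interpolation, as does Ben-Or's formula for the elementary symmetric polynomials (see [17]). Applied directly, interpolation needs a number of variables quadratic in the degree, which would stop near $2^{-\sqrt n}$. We perturb the product so that consecutive terms share most of their variables, and we let linear constraints generate the large interpolation weights. This suffices for Theorem 1.1.

The second ingredient is a polytope that makes a typical factor of the product polynomially small when the formula is unsatisfiable. The usual route to such a gap would be the sliding scale conjecture of [1]; see [6] for partial results. We use instead a hash function whose collision bound survives a linear relaxation.

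Several parts of that construction are borrowed. The relaxation consists of local distributions in the manner of Sherali and Adams [16]. The hash shortens its input by random linear combinations, as in the sum-check protocol [14]. Its analysis, in which a failed step is only a small setback, resembles noisy binary search [9]. Exact linear constraints have also recently given polynomial gaps for lattice and coding problems; see Hair and Sahai [10] and the work of OpenAI discussed there.

Theorem 1.4 combines a simplex construction of Lenstra [13] with an inequality of Brudnyi and Ganzburg [5]. We claim no novelty for its method.

## 2 Preliminaries

We use the formulation of [2].

POLYNOMIAL PROGRAMMING

*Instance:* A number $n$; integers $c_1,\dots,c_t$ and sets $A_1,\dots,A_t\subseteq\{1,\dots,n\}$, which describe $f(x)=\sum_k c_k\prod_{i\in A_k}x_i$; and an integer system $Ax\le b$. All integers are in unary.
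*Solutions:* The points of $S=\{x\in[0,1]^n:Ax\le b\}$.
*Utility of Solutions:* The value $f(x)$.

The degree of the instance is $\max_k|A_k|$. We write equations freely, each standing for two inequalities.

**Definition 2.1** *Let $\mu$ take values in $[0,1]$. An algorithm is a $\mu$-approximation if, on every instance with $n$ variables and $S\ne\emptyset$, it returns a rational $\tilde f$ with $|\tilde f-f^*|\le\mu(n)(f^*-f_*)$.*

Running time is measured against the length of the instance, and the output is written in binary. Each of our reductions ends with the following observation.

**Lemma 2.2** *Let $Y,\gamma>0$. Suppose that $f\ge0$ on $S$ and that either $f^*\ge Y$ or $f^*\le\gamma Y$. If $1-\mu(n)>2\gamma$, then a $\mu$-approximation returns $\tilde f>2\gamma Y$ in the first case and $\tilde f\le2\gamma Y$ in the second.*

**Proof:** Since $f_*\ge0$, we have $(1-\mu(n))f^*\le\tilde f\le2f^*$. ■

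Throughout, $\varphi$ is a CNF formula on variables $z_1,\dots,z_v$ with exactly three literals per clause, repetitions allowed. We pass from formulas to programs through an intermediate object.

**Definition 2.3** *A* marked polytope *is a set $P\subseteq[0,1]^N$, given by linear constraints with unary integer coefficients, in which $s\ge1$ of the coordinates, $u_1,\dots,u_s$, are marked. The* bias *of a point is $\frac1s\sum_{j=1}^s|2u_j-1|$. We say that $P$* encodes $\varphi$ with error $\eta$ *if*

1. *when $\varphi$ is satisfiable, some point of $P$ has bias 1, and*
2. *when $\varphi$ is unsatisfiable, every point of $P$ has bias at most $\eta$.*

Emptiness of $P$ can be tested by linear programming, and it implies that $\varphi$ is unsatisfiable. Our decision procedures make this test first, so we may assume $P\ne\emptyset$ in them.

The simplest example is the *clause polytope*. For $u\in[0,1]^v$, give the literal $z_j$ the value $u_j$ and the literal $\neg z_j$ the value $1-u_j$. Require the three values in each clause to sum to at least 1, and mark all $v$ coordinates.

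**Lemma 2.4** *If $\varphi$ is unsatisfiable, every point of the clause polytope has a coordinate in $[1/3,2/3]$. The clause polytope therefore encodes $\varphi$ with error $1-2/(3v)$.*

**Proof:** Every clause has a literal of value at least $1/3$. If no coordinate lies in $[1/3,2/3]$, this value exceeds $2/3$, and rounding the point satisfies $\varphi$. A coordinate in $[1/3,2/3]$ has $|2u_j-1|\le1/3$, which gives the bound on the bias. Finally, a satisfying assignment is itself a point of bias 1. ■

The algorithm will need two classical inequalities.

**Theorem 2.5** [5] *Let $V\subset\mathbb R^r$ be a convex body and $E\subseteq V$ a set of positive measure. Every real polynomial $h$ of degree at most $d$ satisfies*
$$\sup_V|h|\le\left(\frac{4r\operatorname{vol}V}{\operatorname{vol}E}\right)^d\sup_E|h|.$$

**Theorem 2.6** (Markov; see [4]) *If a univariate real polynomial $h$ of degree at most $d$ satisfies $|h|\le H$ on $[0,1]$, then $|h'|\le2d^2H$ on $[0,1]$.*

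## 3 The Complexity of Polynomial Programming

This section establishes Theorem 1.1. Given a marked polytope, we would like to maximize $\prod_j(2u_j-1)^{2K}$ for a large $K$, since this magnifies any loss of bias exponentially. The next lemma gives a substitute with few monomials, and with a number of variables only linear in $K$.

**Lemma 3.1** *Let $P\subseteq[0,1]^N$ be a nonempty marked polytope with $s$ marked coordinates. Let $K\ge1$ and $Q\ge2$ be integers, and put $e=2sK$. In time polynomial in $K$, $Q$ and the size of $P$, one can construct an instance of* POLYNOMIAL PROGRAMMING *and a rational $Y>0$ such that:*

1. *There are at most $N+5se$ variables. The objective $f$ has $e+1$ monomials, each of degree $e+1$ and with coefficient $\pm1$.*
2. *The feasible region is nonempty, and $f\ge0$ on it.*
3. *If some point of $P$ has bias 1, then $f^*\ge Y$.*
4. *If every point of $P$ has bias at most $\eta$, then $f^*\le\left(\frac{Q\eta+1}{Q-1}\right)^eY$.*

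**Proof:** Put $T=QK$ and $D=2T+e+K$. Keep the variables and constraints of $P$. Add variables $x_{j,l}$ and $x'_{j,l}$ for $1\le j\le s$ and $0\le l<e+K$, and variables $q_0,\dots,q_e$. The program is

$$\textit{maximize:}\quad f=\sum_{k=0}^e(-1)^k\,q_k\prod_{j=1}^s\ \prod_{l=k}^{k+K-1}x_{j,l}\,x'_{j,l}$$

$$\textit{subject to:}\quad\begin{cases}\text{the constraints of }P,\\ Dx_{j,l}=Dx'_{j,l}=2Tu_j+l&\text{for all }j,l,\\ (T+k+1)(k+1)\,q_{k+1}=(T+k)(e-k)\,q_k&\text{for }0\le k<e,\\ q_0+\dots+q_e=1.\end{cases}$$

The objective is multilinear, and all new integers are polynomially bounded in $s$, $K$ and $Q$. The number of variables is
$$N+2s(e+K)+e+1=N+2se+2e+1\le N+5se.$$
This proves (1).

The last two groups of constraints have the unique solution
$$q_k=\frac1Z\binom ek\frac1{T+k},\qquad\text{where }Z=\sum_{k=0}^e\binom ek\frac1{T+k}.$$
These values lie in $[0,1]$, and so do the values $(2Tu_j+l)/D$. Hence each point of $P$ extends to exactly one feasible point.

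Fix a feasible point and put $y_j=2u_j-1$. Consider the following polynomial of degree $e$ in a new variable $\xi$:
$$F(\xi)=\prod_{j=1}^s\ \prod_{i=0}^{K-1}(Ty_j+i+\xi)^2.$$
At $\xi=T+k$ we have $Ty_j+i+\xi=2Tu_j+(i+k)=Dx_{j,i+k}$. So the product of $x$ and $x'$ variables in the $k$-th term of $f$ equals $D^{-e}F(T+k)$.

Lagrange interpolation at the nodes $T,T+1,\dots,T+e$ gives
$$F(0)=\sum_{k=0}^eF(T+k)\prod_{l\ne k}\frac{T+l}{l-k}=\frac{\prod_{l=0}^e(T+l)}{e!}\sum_{k=0}^e(-1)^k\binom ek\frac{F(T+k)}{T+k}.$$
The last sum is $ZD^ef$. Thus, throughout the feasible region,
$$f=\kappa\prod_{j=1}^s\ \prod_{i=0}^{K-1}(Ty_j+i)^2,\qquad\text{where }\kappa=\frac{e!}{ZD^e\prod_{l=0}^e(T+l)}>0.$$
This proves (2).

Let $Y=\kappa(T-K)^e$, which can be computed in binary in polynomial time. At a point of bias 1 every $y_j$ is $\pm1$. Then $|Ty_j+i|\ge T-K$ for all $i$ and $j$, and (3) follows.

At a point of bias at most $\eta$, the inequality of the arithmetic and geometric means gives
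$$f\le\kappa\prod_{j=1}^s(T|y_j|+K)^{2K}\le\kappa(T\eta+K)^e.$$
Dividing by $Y$ and using $T=QK$ gives (4). ■

To prove Theorem 1.1, apply Lemma 3.1 to the clause polytope with $Q=9v$. Here $N=s=v$, $e=2vK$ and $\eta=1-2/(3v)$. The ratio in part (4) is
$$\left(\frac{9v-5}{9v-1}\right)^{2vK}\le\exp(-8K/9)\le2^{-K},$$
and the number of variables is $n\le11v^2K$.

Fix an integer $a\ge2/\epsilon$ and take $K=(11v^2)^a$. The construction then runs in polynomial time, and
$$n^{1-\epsilon}\le(11v^2)^{(a+1)(1-\epsilon)}\le(11v^2)^{a-1}<K-1.$$
Hence $1-\mu(n)>2\cdot2^{-K}$. By Lemma 2.2 with $\gamma=2^{-K}$, one call to the $\mu$-approximation decides whether $\varphi$ is satisfiable. This proves the theorem.

## 4 The Dependence on the Degree

We turn to Theorems 1.2 and 1.3. The clause polytope has error close to 1, so each unit of degree in Section 3 contributes very little to the gap. We replace it by a polytope with polynomially small error.

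**Lemma 4.1** *There is an integer constant $c\ge1$ for which the following holds. Given $\varphi$ and an integer $g\ge2$ that is at least the length of $\varphi$ (in particular $g\ge v$), one can construct in time polynomial in $g$ a marked polytope that has at most $g^c$ coordinates and encodes $\varphi$ with error $1/g$.*

The polytope will describe the distribution of a short hash of the assignment. A satisfying assignment gives a single hash value. If $\varphi$ is unsatisfiable, Lemma 2.4 says that some variable remains undecided even after conditioning on the hash value. We show that this forces the hash value to be widely spread.

**The hash.** Let $L=\lceil27\log_2g\rceil$, so that $0.9^L\le g^{-4}$. A *form* is a linear form in $z_1,\dots,z_v$ over $\mathbb F_2$. A *row* is a sequence $w=(w_0,w_1,\dots)$ of forms, and its $k$-th *block* is $(w_{16k},\dots,w_{16k+15})$. A *coin* is a string $\rho\in\{0,1\}^{16}$. A coin transforms a row $w$ into the row $w'$ given by
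$$w'_{2k}=\sum_{m=0}^{15}\rho_m\,w_{16k+m},\qquad w'_{2k+1}=w_k\qquad(k\ge0).$$
Thus each block is folded into one entry, and each old entry is also copied.

The initial row has $w_j=z_j$ for $1\le j\le v$ and is zero elsewhere. For a sequence $r$ of $t$ coins, let $w^r$ be the result of applying them in order. The nonzero entries of $w^r$ have index below $2^t(v+1)$.

A *seed* is a sequence $r$ of $L$ coins. Its *output forms* are the $16(L+1)$ entries in block 0 of the rows $w^{r'}$, where $r'$ ranges over the $L+1$ prefixes of $r$. Let $H_r$ be their span.

**The forest.** We record the ways in which one can follow an entry from row to row. Each node $\nu$ of the forest has a coin sequence $r(\nu)$, whose length is the depth of $\nu$, and a position $i(\nu)$. There are $v$ roots, with empty coin sequences and positions $1,\dots,v$.

A node of depth less than $L$ and position $i$ has two children for each coin $\rho$. Both have coin sequence $r(\nu)\rho$. The *folded* child has position $2\lfloor i/16\rfloor$, and the *copied* child has position $2i+1$.

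The form of $\nu$ is $\ell_\nu=w^{r(\nu)}_{i(\nu)}$, and the block of $\nu$ is the block of $w^{r(\nu)}$ containing position $i(\nu)$. Let $W_\nu$ be the span of the blocks of $\nu$ and its ancestors. For a leaf $\pi$, put
$$U_\pi=W_\pi+H_{r(\pi)}.$$
There are $v2^{17L}$ leaves, and each $U_\pi$ has dimension at most $32(L+1)$.

**The polytope.** An *assignment* on a space $U$ of forms is a linear map $U\to\mathbb F_2$. We introduce a variable $p_{\pi,\sigma}\in[0,1]$ for each leaf $\pi$ and each assignment $\sigma$ on $U_\pi$, and impose two conditions.

- **(C1)** For each leaf $\pi$, the numbers $p_{\pi,\sigma}$ sum to 1.
- **(C2)** For any two leaves $\pi,\pi'$, the two resulting distributions have the same marginal on assignments on $U_\pi\cap U_{\pi'}$.

Suppose an event depends only on the values of forms in a subspace of some $U_\pi$. By (C2), its probability is the same for every leaf whose space contains that subspace. We denote it by $\Pr[\cdot]$; it is a sum of variables. We identify an assignment on a subspace with the event that it occurs.

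For each seed $r$ and each $j$, both $H_r$ and $z_j$ lie in $U_\pi$ for any leaf $\pi$ below root $j$ with $r(\pi)=r$. So the next condition is well defined and linear.

- **(C3)** For each seed $r$, each assignment $\alpha$ on $H_r$, and each clause with literals $\lambda_1,\lambda_2,\lambda_3$,
$$\sum_{m=1}^3\Pr[\alpha\text{ and }\lambda_m\text{ is true}]\ge\Pr[\alpha].$$

For each seed $r$ and each $I\subseteq\{1,\dots,16(L+1)\}$, let $\ell_{r,I}$ be the sum of the output forms of $r$ indexed by $I$. The marked coordinates are new variables $u_{r,I}$, subject to

- **(C4)** $u_{r,I}=\Pr[\ell_{r,I}=1]$.

There are at most $v2^{49L+32}+2^{32L+16}$ coordinates, which is at most $g^c$ for a suitable constant $c$. The coefficients are bounded by a constant. Using linear algebra over $\mathbb F_2$, all the constraints can be listed in time polynomial in $g$.

If $\varphi$ is satisfiable, concentrate each distribution on evaluation at one fixed satisfying assignment. All constraints then hold and all marked coordinates are 0 or 1. This point has bias 1.

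For the other direction, fix any point of the polytope. Let $\nu$ be a node, and let $\sigma,\sigma'$ be assignments on $W_\nu$ of positive probability. Define their collision probability by
$$C_\nu(\sigma,\sigma')=\mathbb E_r\sum_\alpha\Pr[\alpha\mid\sigma]\,\Pr[\alpha\mid\sigma'].$$
Here $r$ is a uniform seed extending $r(\nu)$, and $\alpha$ ranges over the assignments on $H_r$. The conditional probabilities are defined because $W_\nu+H_r\subseteq U_\pi$ for any leaf $\pi$ at or below $\nu$ with $r(\pi)=r$.

**Lemma 4.2** *If $\nu$ has depth $t$ and $\sigma(\ell_\nu)\ne\sigma'(\ell_\nu)$, then $C_\nu(\sigma,\sigma')\le\sqrt{i(\nu)}\cdot0.9^{L-t}$.*

**Proof:** We use downward induction on $t$. Write $i=i(\nu)$.

If $i<16$, then $\ell_\nu$ is an output form of every seed extending $r(\nu)$. No $\alpha$ is compatible with both $\sigma$ and $\sigma'$, so $C_\nu(\sigma,\sigma')=0$. If $i\ge16$ and $t=L$, the bound holds because $C_\nu(\sigma,\sigma')\le1$.

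Now let $i\ge16$ and $t<L$. The form of every child of $\nu$ lies in $W_\nu$, so $\sigma$ and $\sigma'$ give it values. For each coin $\rho$ we select one of its two children, $\nu_\rho$. We take the folded child if $\sigma$ and $\sigma'$ differ on its form. Otherwise we take the copied child, whose form is $\ell_\nu$. In both cases $\sigma$ and $\sigma'$ differ on the form of $\nu_\rho$.

Since $\sigma$ and $\sigma'$ differ somewhere on the block of $\nu$, the folded child is selected for exactly half of the coins. Its position is at most $i/8$. The position of the copied child is $2i+1\le33i/16$.

For any seed $r$ extending $r(\nu)\rho$ and any assignment $\alpha$ on $H_r$,
$$\Pr[\alpha\mid\sigma]=\sum_\tau\Pr[\tau\mid\sigma]\,\Pr[\alpha\mid\tau],$$
where $\tau$ ranges over the extensions of $\sigma$ to $W_{\nu_\rho}$ of positive probability. By (C2), the weights $\Pr[\tau\mid\sigma]$ do not depend on the coins of $r$ after $\rho$. The same holds for $\sigma'$, and therefore
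$$C_\nu(\sigma,\sigma')=\mathbb E_\rho\sum_{\tau,\tau'}\Pr[\tau\mid\sigma]\,\Pr[\tau'\mid\sigma']\;C_{\nu_\rho}(\tau,\tau').$$
Every pair $\tau,\tau'$ in this sum differs on the form of $\nu_\rho$. The induction hypothesis gives
$$C_\nu(\sigma,\sigma')\le\frac12\left(\sqrt{\tfrac18}+\sqrt{\tfrac{33}{16}}\right)\sqrt i\cdot0.9^{L-t-1}\le\sqrt i\cdot0.9^{L-t}.\qquad■$$

We can now finish the proof of Lemma 4.1. Let $\nu$ be root $j$, whose form is $z_j$. Summing over assignments on $W_\nu$ of positive probability, we get
$$\mathbb E_r\sum_\alpha\Pr[\alpha,z_j=0]\,\Pr[\alpha,z_j=1]=\sum_{\substack{\sigma(z_j)=0\\ \sigma'(z_j)=1}}\Pr[\sigma]\Pr[\sigma']\,C_\nu(\sigma,\sigma')\le\frac{\sqrt v}4\,0.9^L.\tag{1}$$

Suppose $\varphi$ is unsatisfiable. Fix a seed $r$ and an assignment $\alpha$ on $H_r$ with $\Pr[\alpha]>0$. By (C3), the numbers $\Pr[z_j=1\mid\alpha]$ form a point of the clause polytope. By Lemma 2.4, one of them lies in $[1/3,2/3]$. Hence
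$$\tfrac29\Pr[\alpha]^2\le\sum_{j=1}^v\Pr[\alpha,z_j=0]\,\Pr[\alpha,z_j=1].$$
Sum over $\alpha$, average over $r$, and apply (1):
$$\mathbb E_r\sum_\alpha\Pr[\alpha]^2\le\tfrac98\,v^{3/2}\,0.9^L\le\tfrac98\,g^{-5/2}\le g^{-2}.$$

For uniform $I$, the form $\ell_{r,I}$ is uniform in $H_r$. Two distinct assignments on $H_r$ agree on exactly half of its forms, so
$$\mathbb E_I(2u_{r,I}-1)^2=\sum_{\alpha,\alpha'}\Pr[\alpha]\Pr[\alpha']\;\mathbb E_I(-1)^{\alpha(\ell_{r,I})+\alpha'(\ell_{r,I})}=\sum_\alpha\Pr[\alpha]^2.$$
We conclude that
$$\mathbb E_{r,I}(2u_{r,I}-1)^2\le g^{-2}.\tag{2}$$
By Cauchy–Schwarz the bias is at most $1/g$. This proves Lemma 4.1.

**Proof of Theorem 1.2:** Put $a=\lceil(c+1)/\epsilon\rceil$ and $\delta=1/(5a)$. Let $g$ be the larger of the length of $\varphi$ and a constant $g_0\ge6$. Set $n=g^a$ and $d=d(n)$. If $g_0$ is large enough, the hypothesis on $d$ gives
$$g^{c+1}\le d\le n/g^{c+1}.$$

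Take the polytope of Lemma 4.1, for which $s\le N\le g^c$. Apply Lemma 3.1 with $Q=g$ and $K=\lfloor(d-1)/(2s)\rfloor\ge1$. The degree is $e+1\le d$, and $e\ge d-2s\ge d/2$. There are at most $N+5se\le6g^cd\le n$ variables. We add unused variables to make exactly $n$.

Since $g\ge6$, the ratio in part (4) of Lemma 3.1 is
$$\gamma=\left(\frac2{g-1}\right)^e\le g^{-e/2}\le g^{-d/4}.$$
On the other hand, $1-\mu(n)=g^{-d/5}$. This exceeds $2\gamma$ because $d\ge36$. By Lemma 2.2, the approximation decides satisfiability in polynomial time. ■

**Proof of Theorem 1.3:** Let $g$ be the larger of the length of $\varphi$ and 6. Take the polytope of Lemma 4.1, and write the nonnegativity of its $N$ coordinates as explicit constraints. For each marked coordinate $u_j$, add $2N$ variables, each constrained to equal $2u_j-1$. Let $f$ be the product of all the new variables.

There are $n=N+2sN\le g^{2c+1}$ variables, and on the feasible region $f=\prod_j(2u_j-1)^{2N}\ge0$. If $\varphi$ is satisfiable then $f^*=1$. Otherwise the inequality of the means gives $f^*\le\gamma$, where $\gamma=g^{-2sN}\le g^{-n/2}$. For $\delta=1/(8c+4)$ we have $n^{-\delta n}\ge g^{-n/4}>2\gamma$, so Lemma 2.2 applies. ■

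We note in passing that (2) is a gap for a quadratic objective. With Lemma 2.2, it also gives NP-hardness of $(1-n^{-\delta})$-approximation for quadratic programming, as anticipated at the end of [2]. The constant $\delta$ obtained this way is very small, and we have not tried to improve it.

## 5 An Approximation Algorithm

It remains to prove Theorem 1.4. The algorithm finds a large simplex inside $S$ and evaluates $f$ at a random point of a parallelepiped inside that simplex. The facts we use about linear programming can be found in [15].

By linear programming, find the dimension $r\le n$ of $S$ and affinely independent vertices $p_0,\dots,p_r$ of $S$. If $r=0$, return $p_0$. Otherwise let $\lambda_0,\dots,\lambda_r$ be the barycentric coordinates with respect to these vertices. They are affine functions on the affine hull of $S$, so each can be maximized and minimized over $S$.

If some vertex $p$ has $|\lambda_i(p)|>2$, replace $p_i$ by $p$ and repeat. A replacement more than doubles the volume of the simplex. The squared volume of any such simplex is a positive rational of polynomial length, so the process stops after polynomially many rounds. At that point $|\lambda_i|\le2$ on $S$ for every $i$.

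Define
$$\psi(\theta)=p_0+\frac1r\sum_{i=1}^r\theta_i(p_i-p_0).$$
This map sends the cube $[0,1]^r$ into $S$, and every point of $S$ is $\psi(\theta)$ for some $\theta\in[-2r,2r]^r$. Let $B$ be the least integer with $2^B\ge8rd^2(16r)^d$. The algorithm draws each coordinate of $\hat\theta$ independently and uniformly from the multiples of $2^{-B}$ in $[0,1)$, and returns $\psi(\hat\theta)$. This takes polynomial time.

For the analysis, let $h=f\circ\psi-f_*$. This polynomial has degree at most $d$ and is nonnegative on the cube. Let $H$ be its maximum there. Choose $\theta^*\in[-2r,2r]^r$ with $h(\theta^*)=f^*-f_*$. At least a fraction $1/(4r+1)\ge1/(5r)$ of the segment from the center of the cube to $\theta^*$ lies in the cube. Theorem 2.5 in dimension one gives
$$f^*-f_*\le(20r)^dH.\tag{3}$$
If $H=0$, then $f$ is constant on $S$ and any feasible point is optimal. Assume $H>0$.

Let $E$ be the part of the cube where $h\le\frac12(16r)^{-d}H$. If $E$ had volume at least $1/4$, Theorem 2.5 would give $H\le H/2$. So a uniform point $\theta$ of the cube avoids $E$ with probability at least $3/4$.

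We may regard $\hat\theta$ as $\theta$ rounded down to $B$ bits. By Theorem 2.6, applied to one coordinate at a time, the rounding changes $h$ by at most $2rd^22^{-B}H\le\frac14(16r)^{-d}H$. Together with (3), this shows that with probability at least $3/4$,
$$f(\psi(\hat\theta))-f_*\ \ge\ \tfrac14(16r)^{-d}H\ \ge\ \tfrac14(320r^2)^{-d}(f^*-f_*)\ \ge\ (36n)^{-2d}(f^*-f_*).$$
This proves the theorem.

Two questions remain. For feasible regions in $[0,1]^n$, our results leave open the values of $1-\mu$ between $2^{-n^{1-\epsilon}}$ and $2^{-O(n\log n)}$. The loss comes from the factor $s$ in the variable count of Lemma 3.1, and we do not know whether it can be avoided. We also do not know whether the bound $n^{-\Theta(d)}$ persists for degrees that grow more slowly than every power of $n$.
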